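\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\newcommand{\Push}{\textnormal{\textsc{Push}}}

\title{\normalsize\bf A polynomial time $(11/4+\eps)$-approximation algorithm for\\ machine selection in the restricted Santa Claus problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central step in the restricted Santa Claus problem is to select the machines that are to be satisfied by small jobs. Anil Kumar and Narayanaswamy isolated this step, with the small jobs assigned fractionally, as the Extended Assignment Problem. Its best known polynomial time approximation ratio is $3+\eps$. The constant $3$ is the limit of Haxell's condition for hypergraph matchings, and smaller constants have been obtained only by non-constructive topological arguments.

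We give a deterministic polynomial time $(11/4+\eps)$-approximation algorithm for this problem, for every fixed $\eps>0$ and under an arbitrary matroid constraint. For restricted Santa Claus instances with two job sizes $p<P$, it yields an allocation of value at least $(4/11-\eps)\OPT-p$. The same algorithm gives the asymptotically optimal constant in the set system problem of Bansal and Sviridenko: a fractional selection of congestion $\beta$ is rounded with a loss of $(1+\eps)\beta+O(1/\eps)$, whereas Haxell's condition loses $2\beta+1$. The main idea is to let each machine remember a few more jobs than it uses, and to move machines that block nobody when this spare room is compromised. We do not improve the approximation ratio for arbitrary job sizes.
\end{abstract}

\section{Introduction}

An instance of the restricted Santa Claus problem has a set $\M$ of $n$ machines and a set of jobs. Job $j$ has size $p_j>0$, and machine $i$ accepts the jobs in a set $J(i)$. We want to distribute the jobs so that the least total size received by a machine is as large as possible. Bez\'akov\'a and Dani \cite{BD} showed that no ratio below $2$ is achievable unless $P=NP$.

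Bansal and Sviridenko \cite{BS} introduced the Configuration LP for this problem. They grouped the machines into clusters, such that big jobs can satisfy all the machines of a cluster but one, whichever one that is. It remains to select one machine per cluster and satisfy it with small jobs. They conjectured that this costs only a constant factor. Feige \cite{Feige} proved the conjecture, and Haeupler \textit{et al.} \cite{HSS} made the proof constructive.

Asadpour \textit{et al.} \cite{AFS} applied the alternating tree argument of Haxell \cite{Haxell} and bounded the integrality gap by $4$. Pol\'a\v{c}ek and Svensson \cite{PS} made this argument run in quasi-polynomial time, and Annamalai \textit{et al.} \cite{AKS} made it run in polynomial time with a larger ratio. The best published ratio is $4+\eps$, due to Cheng and Mao \cite{CM} and to Davies \textit{et al.} \cite{DRZ}.

Anil Kumar and Narayanaswamy \cite{AN} treated the selection step as a problem of its own. Their Extended Assignment Program is a bilinear program that is feasible exactly when one machine of each cluster can be given a prescribed size \emph{fractionally}. They proposed to solve it through a vector program. That program fixes the dimension of its vectors, which a semidefinite program cannot do, and exact feasibility is $NP$-hard by a direct reduction from 3-dimensional matching. The question is therefore how well the selection can be approximated. Following \cite{DRZ}, we state it for a general matroid in Figure~\ref{fig:problem}. Clusters correspond to a partition matroid.

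\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textit{Input:} Machines and jobs as above, and a matroid $\N$ on $\M$ given by an independence oracle.

\smallskip
\textit{Output:} A base of $\N$ and a fractional assignment of the jobs to the machines of this base, maximising the least total size received by these machines.
\end{minipage}}
\caption{The Machine Selection problem}
\label{fig:problem}
\end{figure}

Davies \textit{et al.} \cite{DRZ} obtained the ratio $3+\eps$ for this problem, and $3$ is also what Haxell's condition gives (Section~\ref{sec:haxell}). Haxell and Szab\'o \cite{HS} went beyond that condition by topological methods. They bounded the integrality gap by $3.534$ in general, which Boehmer and Huang \cite{BH} lowered to $3.4$. For two job sizes, the smaller of which tends to zero, they obtained $2.479$, against a lower bound of $2$ due to Chan \textit{et al.} \cite{CTW}. These topological proofs come with no efficient algorithm.

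\subsection{Our Results}

We show that the limit set by Haxell's condition can be passed in polynomial time. Our guarantees are relative to a linear program $SLP(T,\beta)$, defined in Section~\ref{sec:lp}. It asks for a fractional selection of value $T$ that uses each job at most $\beta$ times.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. Given an instance of Machine Selection and rationals $T,\beta>0$ such that $SLP(T,\beta)$ is feasible, a solution of value at least
\[
\frac{T}{(1+\eps)\left(\frac32\beta+\frac54\right)}
\]
can be found in deterministic polynomial time. In particular, Machine Selection has a polynomial time $(11/4+\eps)$-approximation algorithm.
\end{theorem}

\begin{theorem}\label{thm:santa}
Fix $\eps>0$. Suppose that we are given a restricted Santa Claus instance and a value $T$ for which its Configuration LP is feasible, and that every job has size at most $p$ or at least $4T/11$. Then an allocation of value at least $(4/11-\eps)T-p$ can be found in polynomial time. For every instance with only two job sizes $p<P$, an allocation of value at least $(4/11-\eps)\OPT-p$ can be found in polynomial time.
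\end{theorem}

\begin{theorem}\label{thm:beta}
Fix $\eps>0$ and an integer $k\ge1$. Under the hypothesis of Theorem~\ref{thm:main}, a solution of value at least
\[
\frac{T}{(1+\eps)\left((1+\frac1k)\beta+k\right)}
\]
can be found in deterministic polynomial time.
\end{theorem}

The conjecture of Bansal and Sviridenko concerns groups of $l$ sets, each set having $T$ elements and each element lying in at most $\beta l$ sets. One must choose a set from every group, together with disjoint subsets of size $\lfloor\gamma T\rfloor$ of the chosen sets. Giving every set the weight $1/l$ shows that $SLP(T,\beta)$ is feasible. By the integrality of flows, Theorem~\ref{thm:beta} therefore achieves $1/\gamma=(1+\eps)\beta+O(1/\eps)$. The leading constant is optimal, as $\beta$ groups made of copies of a single set show.

The algorithm rests on three ideas.
\begin{enumerate}
\item A selected machine keeps a \emph{territory} that is a quarter larger than the bundle it uses. Territories may overlap. If two machines cannot both be satisfied inside their territories, then the territories overlap substantially, and the conflict is cheap to record. Oversized candidate bundles were already used in \cite{PS,AKS}. Here they are kept after the machine has been selected.
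\item A machine whose territory meets the jobs protected by the search is asked to move, even if it blocks nobody. This request needs no candidate bundle to be protected, so it costs less than an ordinary step of an alternating tree.
\item The search is recursive, and each call only has to move a small constant fraction of its machines. A call can therefore discard most of its candidates, until the rest hardly interact. The running time analysis adapts the geometric growth and lazy updates of \cite{AKS,Annamalai}.
\end{enumerate}

The results have three limitations. We do not reach the ratio $2$ for Machine Selection, nor the non-constructive bound of \cite{HS}. Theorem~\ref{thm:santa} improves on earlier algorithms only when $p$ is small compared with $T$. Finally, the exponent of the running time depends on $\eps$ and $k$, and is large.

\subsection{Organisation of the paper}

Section 2 defines the linear programs, reduces the Santa Claus problem to Machine Selection and recalls the alternating tree bound. Section 3.1 outlines the algorithm. Sections 3.2 to 3.6 describe and justify its steps, Section 3.7 bounds the running time, and Section 3.8 proves the three theorems. Section 4 lists what remains open.

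\section{Preliminaries}

\subsection{Configuration LP and Selection LP}\label{sec:lp}

A \emph{configuration} of machine $i$ is a subset of $J(i)$ of total size at least $T$. The Configuration LP $CLP(T)$ asks for weights $x_{iC}\ge0$ such that the configurations of each machine have total weight $1$, and the configurations containing any one job have total weight at most $1$. A value $T\ge\OPT/(1+\eps)$ for which it is feasible can be computed in polynomial time \cite{BS}.

The Selection LP $SLP(T,\beta)$ is the compact relaxation of \cite{DRZ} with a congestion parameter. It asks for a point $z$ in the base polytope of $\N$ and numbers $u_{ij}$, equal to zero for $j\notin J(i)$, such that
\[
0\le u_{ij}\le z_i\quad\forall i,j,\qquad
\sum_j p_ju_{ij}\ge Tz_i\quad\forall i,\qquad
\sum_i u_{ij}\le\beta\quad\forall j.
\]
A solution of Machine Selection of value $T$ gives a solution of $SLP(T,1)$. Fractional assignments are rounded by the following lemma.

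\begin{lemma}[\cite{BD}]\label{lem:bd}
Suppose that jobs of size at most $p$ are assigned fractionally so that every machine in some set receives at least $\tau$. Then an integral assignment giving each of these machines at least $\tau-p$ can be found in polynomial time.
\end{lemma}

\subsection{Big jobs and Small jobs}

Split the jobs of a Santa Claus instance in any way into \emph{big} and \emph{small} jobs. The sets of machines that can be matched to distinct big jobs form a transversal matroid. Let $\N$ be its dual, so that the machines outside any base of $\N$ can be matched to big jobs. The following reduction from \cite{DRZ} replaces the clustering of \cite{BS}, which would double the congestion.

\begin{lemma}\label{lem:reduction}
If $CLP(T)$ is feasible, then $SLP(T,1)$ is feasible for $\N$ and the small jobs.
\end{lemma}
\begin{proof}
Let $z'_i$ be the weight of the configurations of $i$ that contain only small jobs. Picking one big job from every other configuration gives a fractional matching that covers machine $i$ to the extent $1-z'_i$. So $\mathbf 1-z'$ lies in the independence polytope of the transversal matroid, and is dominated by a point $\mathbf 1-z$ of its base polytope. Then $z\le z'$, and $z$ lies in the base polytope of $\N$. Let $u_{ij}$ be $z_i/z'_i$ times the weight of the configurations of $i$ that contain $j$ and only small jobs, with $u_{ij}=0$ if $z'_i=0$. All the constraints hold.
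\end{proof}

\subsection{The Alternating Tree method}\label{sec:haxell}

Suppose that the machines form clusters, all jobs have size $1$, and each selected machine needs $d$ jobs. Haxell's theorem \cite{Haxell} gives a solution if, for all $h$, the candidate bundles of any $h$ clusters cannot all be hit by $(2d-1)(h-1)$ jobs. The factor $2d-1$ arises because the alternating tree protects two bundles for each of its clusters, a blocking bundle and a candidate that it blocks. The Selection LP shows that a hitting set has at least $(T-d+1)h/\beta$ jobs. For large $d$ the method therefore needs $T\approx(2\beta+1)d$.

Our algorithm protects only $3/2$ bundles per machine. In return it needs $5/4$ bundles of unprotected jobs to start a new candidate. This accounts for the bound $\frac32\beta+\frac54$.

\subsection{Thinning}

\begin{lemma}\label{lem:thin}
Let $s\ge1$ objects carry symmetric weights $w(a,a')\ge0$ whose sum over ordered pairs $a\ne a'$ is at most $Cs$. For $0<\xi\le1$, we can find in polynomial time $s'=\lceil\xi s\rceil$ objects for which this sum is at most $2\xi Cs'$.
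\end{lemma}
\begin{proof}
The case $s'=1$ is trivial. Otherwise $s\ge2$. Repeatedly delete an object of largest weighted degree. This never increases the average weight of a pair, so the final sum is at most $Cs'(s'-1)/(s-1)\le Cs'\,\xi s/(s-1)\le2\xi Cs'$.
\end{proof}

\section{Selecting machines with room to spare}

\subsection{Algorithm Outline}

One algorithm proves both Theorem~\ref{thm:main} and Theorem~\ref{thm:beta}. For the former put $k=2$ and $m=5/4$. For the latter put $m=k$. In both cases let $\rho=1+1/k$. We may assume that $\eps\le1$ is rational. Scale the sizes so that
\[
T=(1+\eps)(\rho\beta+m).
\]
Our goal is then a solution of value $1$. The following constants depend only on $\eps$, $k$ and $m$:
\begin{gather*}
\delta=\frac{\eps}{6},\qquad t=m+2\delta,\qquad L=2m+2,\qquad \theta=\frac{\delta}{L},\qquad \lambda=\frac{\delta}{2L+6},\\
K=\left\lceil\frac{2L(4/\theta+kL)}{\delta}\right\rceil,\qquad
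\xi=\frac{\lambda^2\delta^2}{8kKL},\qquad
\nu=\frac{\lambda^2\xi^3\theta}{64},\qquad \mu=\lambda\nu .
\end{gather*}

Represent the jobs by disjoint half-open intervals, job $j$ having length $p_j$. Let $N(i)$ be the union of the intervals of the jobs in $J(i)$. All sets of points below are finite unions of half-open intervals. We write $|A|$ for the length of such a set and $\#D$ for the size of a finite collection.

\begin{definition}
A \emph{placement} $v$ consists of a machine $i$, a \emph{territory} $Q_v\subseteq N(i)$ of length $t$, and a \emph{bundle} $B_v\subseteq Q_v$ of length $1$. A \emph{partial solution} is a set of placements whose bundles are pairwise disjoint and whose machines are distinct and independent in $\N$. A point is \emph{free} if it lies in no bundle.
\end{definition}

The algorithm maintains a partial solution $S$, initially empty. It may \emph{shift} a placement, that is, change its bundle inside its territory. Territories never change. While the machines of $S$ do not form a base, the algorithm runs a \emph{phase}, which increases $\#S$ by one. A phase is the call $\Search(\emptyset,\emptyset,\emptyset)$ of a recursive procedure.

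The arguments of $\Search(R,W,G)$ are an ordered list $R$ of placements that we would like to remove from $S$, a set $W$ of protected points, and a multiset $G$ of sets of length $t$. The \emph{size} of the call is $r=\#R+1$. Since $S$ is not a base, $r\le n$.

The placements of $S\setminus R$ are the \emph{outsiders} of the call. An outsider is \emph{weak} if its territory meets $W$. The call will choose some \emph{pending} territories for placements that it hopes to insert. There are none when it starts. The \emph{load} of a point is the number of sets that contain it among the members of $G$, the territories of outsiders and the pending territories.

\begin{definition}
A call is \emph{legal} if the following hold when it starts.
\begin{itemize}
\item[(P1)] $R\subseteq S$, the bundles of $R$ lie in $W$, and the territories of $R$ form a submultiset of $G$.
\item[(P2)] $|W|\le(\rho+2\delta)r$ and $\#G\le4r$.
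\item[(P3)] Every point has load at most $K$.
\end{itemize}
\end{definition}

A call returns once at least $\mu r$ members of $R$ have left $S$. It tests this after each of its recursive calls and insertions. So \emph{whenever a call takes a further step, fewer than $\mu r$ members of $R$ have left}. Its steps are as follows.

\begin{enumerate}
\item Remove almost all weak outsiders by recursive calls.
\item Choose $\lceil\theta r\rceil$ candidate machines, called \emph{anchors}, with disjoint sets of points outside $W$.
\item Reduce the load on these sets, and give at least half of the anchors a pending territory.
\item Remove blockers from the pending territories. Either enough anchors can be inserted, or many anchors have essentially one blocker each. The second case occurs only for $m=5/4$.
\item Remove further placements from the territories of these single blockers. Either enough blockers can shift out of the way, or many anchors share length $1/2$ with their blocker's territory.
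\item Protect length at most $3/2$ for each such pair, and remove enough of the blockers.
\end{enumerate}

When an anchor is discarded, its territory stops being pending. We shall prove the following.

\begin{proposition}\label{prop:search}
If $SLP(T,\beta)$ is feasible, then every legal call terminates. Either it ends the phase by increasing $\#S$, or it returns with $\#S$ unchanged after at least $\mu r$ members of $R$ have left $S$. Throughout the call, including its recursive calls:
\begin{itemize}
\item[(I1)] $S$ is a partial solution and every point has load at most $K$;
\item[(I2)] every placement that is inserted or shifted has its territory disjoint from $W$.
\end{itemize}
\end{proposition}

The proof is by downward induction on $r$. In Sections 3.2 to 3.6 we fix a legal call of size $r$ and assume the proposition for larger sizes. Each lemma there describes what happens if the call has not returned, and the phase has not ended, in the meantime.

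\subsection{Exchanging placements}

Let $F$ be the span in $\N$ of the machines of the current outsiders. The call inserts a placement only if its bundle is free and its machine $i$ is not in $F$. If $i$ is not spanned by the machines of $S$, we add the placement and the whole phase ends. Otherwise there is a unique minimal subset $C\subseteq S$ whose machines span $i$. It meets $R$ because $i\notin F$. We add the new placement and remove the member of $C$ that comes first in the list $R$. The machines of $S$ stay distinct and independent.

The list passed to a recursive call will always begin with the surviving members of $R$, in their order.

\begin{lemma}\label{lem:flat}
During the call, $F$ only grows. Its rank increases by one exactly when a member of $R$ leaves $S$.
\end{lemma}
\begin{proof}
Consider an exchange made by this call or by a descendant, with minimal set $C$. If $C$ meets $R$, the removed placement belongs to $R$, because the survivors of $R$ come first in every descendant's list. The outsiders then gain one placement and lose none. If $C$ does not meet $R$, the exchange takes place among the outsiders and preserves their span.
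\end{proof}

The anchors will be distinct machines that are independent over the span $F_0$ that the outsiders have in Step 2. Their pending territories $Q_a$ will be pairwise disjoint and disjoint from $W$. We call an anchor $a$ \emph{ready} if $Q_a$ contains a free set of length $1$.

\begin{lemma}\label{lem:finish}
If at least $\mu r$ anchors are ready, the call can be completed while maintaining (I1) and (I2).
\end{lemma}
\begin{proof}
As long as one of these anchors lies outside $F$, insert it with territory $Q_a$ and a free bundle. A pending territory becomes the territory of an outsider, so no load increases. The other anchors stay ready. If all of them come to lie in $F$, then the rank of $F$ exceeds that of $F_0$ by at least $\mu r$. By Lemma~\ref{lem:flat}, at least $\mu r$ members of $R$ have then left.
\end{proof}

\subsection{Making a recursive call}

Let $D$ be a set of outsiders, and let $Z$ be a set of points that contains their bundles. The operation $\Push(D,Z)$ calls $\Search(R',W\cup Z,G')$. Here $R'$ consists of the survivors of $R$ followed by $D$. The multiset $G'$ consists of $G$, the territories of $D$ and the pending territories. We call the operation \emph{admissible} if
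\[
\#D\ge\nu r,\qquad |Z|\le(\rho+\delta)\,\#D,\qquad\text{and at most $2\,\#D$ territories are pending.}
\]

\begin{lemma}\label{lem:push}
An admissible $\Push(D,Z)$ makes a legal call of size $r'\ge r+\#D/2$ and maintains (I1) and (I2). No placement whose territory meets $Z$ is inserted or shifted during it. If the present call continues afterwards, then at least $\mu\,\#D/2$ members of $D$ have left $S$.
\end{lemma}
\begin{proof}
We have $r'\ge r-\mu r+\#D$ and $\mu r\le\lambda\,\#D$, where $\lambda\le\delta/14$. Hence $r'\ge r+\#D/2$. Since $(\rho+2\delta)\mu r\le3\lambda\,\#D\le\delta\,\#D$, we get
\[
|W\cup Z|\le(\rho+2\delta)r+(\rho+\delta)\,\#D\le(\rho+2\delta)r'.
\]
Similarly $\#G'\le4r+3\,\#D\le4r'$. This proves (P2). By (I2), the members of $R$ have not been shifted, so (P1) holds. At the start of the new call its loads equal ours, which gives (P3). Later its loads are at least ours.

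We may thus apply Proposition~\ref{prop:search} to the new call. This gives (I1), (I2) and the statement about $Z$. When the new call returns, at least $\mu r'\ge\mu r+\mu\,\#D/2$ members of $R'$ have left. If the present call continues, fewer than $\mu r$ of them belong to $R$.
\end{proof}

Every $\Push$ below occurs in a loop in which the set $D$ never gains a member. By Lemma~\ref{lem:push}, all these loops terminate.

\subsection{Choosing the anchors}

\paragraph{Step 1.} While the set $D$ of weak outsiders has at least $\nu r$ members, perform $\Push(D,Z)$, where $Z$ is the union of their bundles. This is admissible because $|Z|=\#D$. By (I2), no new weak outsider ever appears. So from the end of this step on, there are fewer than $\nu r$ weak outsiders.

\paragraph{Step 2.} This is the only step that relies on the linear program.

\begin{lemma}\label{lem:anchors}
Let $F_0$ be the current value of $F$, and let $s_0=\lceil\theta r\rceil$. We can greedily find $s_0$ machines $a$ that are independent over $F_0$, together with pairwise disjoint sets $A_a\subseteq N(a)\setminus W$ of length $t+\delta$.
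\end{lemma}
\begin{proof}
Suppose that the greedy choice stops after fewer than $\theta r$ machines. Let $F'$ be the span of $F_0$ and these machines, and let $U$ be the union of $W$ and their sets. Then
\[
|U|\le(\rho+2\delta)r+L\theta r\le(1+3\delta)\rho r .
\]
Let $(z,u)$ be a solution of $SLP(T,\beta)$. The rank of $\N$ is at least $\#S+1$, and the rank of $F_0$ is $\#S-\#(R\cap S)$. Therefore
\[
\sum_{i\notin F'}z_i\ \ge\ \operatorname{rank}\N-\operatorname{rank}F'\ \ge\ r-\mu r-\theta r\ \ge\ (1-\delta)r .
\]
Put $u_i(x)=u_{ij}$ for $x$ in the interval of job $j$. Since the greedy choice stopped, every $i\notin F'$ has $|N(i)\setminus U|<t+\delta$. As $u_i\le z_i$ and $t+\delta\le(1+\eps)m$, this gives
\[
\int_Uu_i\ \ge\ (T-t-\delta)z_i\ \ge\ (1+\eps)\rho\beta z_i .
\]
Summing over $i\notin F'$ and using $\sum_iu_i\le\beta$, we obtain $|U|\ge(1+6\delta)(1-\delta)\rho r\ge(1+4\delta)\rho r$. This is a contradiction.
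\end{proof}

\paragraph{Step 3.} Let $D$ be the set of outsiders whose territories meet $\bigcup_aA_a$. While $\#D\ge kLs_0$, perform $\Push(D,Z)$, where $Z$ is the union of the sets $A_a$ and the bundles of $D$. This is admissible, since $\#D\ge\theta r$ and $|Z|\le Ls_0+\#D\le\rho\,\#D$. By Lemma~\ref{lem:push}, $D$ gains no members.

After the loop, the integral of the load over $\bigcup_aA_a$ is at most
\[
t(4r+kLs_0)\le L(4/\theta+kL)s_0\le K\delta s_0/2 .
\]
So for at least half of the anchors, the points of load $K$ take up length at most $\delta$ of $A_a$. For each of these anchors, choose a pending territory $Q_a\subseteq A_a$ of length $t$ that avoids such points. Discard the other anchors. The sets $Q_a$ are disjoint, so all loads remain at most $K$. At least $\theta r/2$ anchors remain.

\subsection{Clearing zones}

Steps 4 and 5 use the same routine, with a parameter $q\in\{0,1\}$, $q<k$. Each anchor $a$ has a \emph{zone} $Z_a$ of length at most $L$. The zones are pairwise disjoint and disjoint from $W$. If $q=1$, each zone has a \emph{resident}, an outsider whose bundle lies inside it. If $q=0$, there are no residents.

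Any other placement whose bundle meets a zone is an \emph{intruder}. Intruders are outsiders, because the bundles of $R$ lie in $W$. The \emph{room} of a zone is the part of it not covered by bundles of intruders. A zone is \emph{open} if its room has length at least $q+1$, or if its resident has left $S$.

\begin{lemma}\label{lem:clear}
Suppose that there are $s$ anchors, where $\xi s\ge2\nu r$. By discarding anchors and running one loop of admissible $\Push$ operations, each of which protects all the remaining zones, we reach one of the following situations.
\begin{itemize}
\item[(a)] At least $\mu r$ zones are open.
\item[(b)] At least $\lambda\xi s/2$ anchors remain, and none of their zones is open. Each of these zones \emph{owns} at most $k-q-1$ intruders, and the intruders that it does not own cover length at most $\delta$ of it. No intruder is owned by two zones.
\end{itemize}
\end{lemma}
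\begin{proof}
For an intruder $v$, put $o_{va}=|B_v\cap Z_a|$, and let $w(a,a')=\sum_vo_{va}o_{va'}$. Since $\sum_ao_{va}\le1$, the sum of $w$ over ordered pairs is at most $\sum_{v,a}o_{va}\le Ls$. Use Lemma~\ref{lem:thin} to keep $s'=\lceil\xi s\rceil$ anchors for which this sum is at most $2\xi Ls'$. From now on only their zones count.

Let each intruder $v$ be owned by a zone that maximises $o_{va}$, and let $e_v$ be its total overlap with the other zones. Then
\[
e_v^2\le\Big(\sum_ao_{va}\Big)\Big(\sum_ao_{va}-\max_ao_{va}\Big)\le\sum_{a\ne a'}o_{va}o_{va'} ,
\]
and so
\begin{equation}\label{eq:excess}
\sum_ve_v^2\le2\xi Ls'.
\end{equation}

Let $I$ be the current number of intruders. While fewer than $\lambda s'$ zones are open and $I\ge(k-q)(1-2\lambda)s'$, perform $\Push(D,Z)$. Here $D$ consists of the intruders and the surviving residents, and $Z$ is the union of the zones and the bundles of the intruders.

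We check that this is admissible. First,
\[
\#D\ge q(1-\lambda)s'+I\ge k(1-2\lambda)s'\ge s'/2\ge\nu r ,
\]
and there are $s'\le2\,\#D$ pending territories. Second, $Z$ consists of the rooms and of $I$ bundles, so
\[
|Z|\le(q+1)s'+L\lambda s'+I\le\#D+\big(1+(L+1)\lambda\big)s'.
\]
It follows that
\[
\frac{|Z|}{\#D}\le1+\frac{1+(L+1)\lambda}{k(1-2\lambda)}\le1+\frac{1+2(L+3)\lambda}{k}\le\rho+\delta .
\]
By Lemma~\ref{lem:push}, no new intruder appears, and the surviving intruders and residents keep their bundles. In particular, \eqref{eq:excess} remains true.

If the loop ends with at least $\lambda s'\ge\mu r$ open zones, we have (a). Otherwise $I<(k-q)(1-2\lambda)s'$. Then more than $2\lambda s'$ zones own at most $k-q-1$ surviving intruders, and fewer than $\lambda s'$ of these zones are open. By \eqref{eq:excess} and the Cauchy--Schwarz inequality, the surviving intruders satisfy
\[
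\sum_ve_v\le\sqrt{ks'\cdot2\xi Ls'}\le\lambda\delta s'/2 .
\]
So in at most $\lambda s'/2$ zones do the intruders owned elsewhere cover length more than $\delta$. At least $\lambda s'/2$ zones have all the properties in (b), and we keep only their anchors.
\end{proof}

\paragraph{Step 4.} Apply Lemma~\ref{lem:clear} with $q=0$ and $Z_a=Q_a$. Its hypothesis holds because $s\ge\theta r/2$. The anchor of an open zone is ready, so in case (a) we finish by Lemma~\ref{lem:finish}.

In case (b), every remaining zone has room of length at least $t-(k-1)-\delta$. If $m=k$, this exceeds $1$ and the zone would be open. So case (b) cannot occur when $m=k$, and Proposition~\ref{prop:search} is proved for these parameters.

\subsection{Dealing with anchors having a single blocker}

It remains to treat case (b) for $k=2$ and $m=5/4$. At least $\lambda\xi\theta r/4$ anchors remain. Each of their zones owns exactly one intruder, since a zone that owned none would be open. Call this intruder $b(a)$. The placements $b(a)$ are distinct. Let $Q'_a$ be $Q_a$ minus the bundles of all placements other than $b(a)$. Then
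\begin{equation}\label{eq:clean}
|Q'_a|\ge t-\delta>1 .
\end{equation}

\paragraph{Step 5.} Discard the anchors $a$ for which $b(a)$ is weak. By Step 1 there are fewer than $\nu r$ of them, so at least $\lambda\xi\theta r/8$ anchors remain. For these, the set
\[
P_a=Q'_a\cup Q_{b(a)}
\]
is disjoint from $W$ and has length at most $L$.

By the bound on the load, every point lies in at most $K$ of the sets $P_a$. Apply Lemma~\ref{lem:thin} with $w(a,a')=|P_a\cap P_{a'}|$ and $C=KL$. Since $2\xi KL\le\delta/2$, at least half of the selected anchors satisfy $\sum_{a'\ne a}|P_a\cap P_{a'}|\le\delta$, where the sum is over the selected anchors. Keep only these. Their number is $s\ge\lambda\xi^2\theta r/16$. Define
\[
Z_a=Q'_a\cup B_{b(a)}\cup\Big(Q_{b(a)}\setminus\bigcup_{a'\ne a}P_{a'}\Big).
\]
The sets $Q'_a\cup B_{b(a)}$ are pairwise disjoint, by the definition of $Q'_a$. Hence the zones $Z_a$ are pairwise disjoint. Also $Z_a\subseteq P_a$ and $|P_a\setminus Z_a|\le\delta$.

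Apply Lemma~\ref{lem:clear} with $q=1$ and with $b(a)$ as the resident of $Z_a$. Its hypothesis $\xi s\ge2\nu r$ holds. The zones are protected throughout, so no bundle other than that of $b(a)$ ever meets $Q'_a$.

\begin{lemma}\label{lem:pair}
In case (a) of this application, at least $\mu r$ anchors can be made ready by shifting their residents. In case (b), at least $2\nu r$ anchors remain, and each of them satisfies $b(a)\in S$ and $|Q'_a\cap Q_{b(a)}|\ge1/2$.
\end{lemma}
\begin{proof}
Consider an open zone. If its resident has left, then $Q'_a$ is free and $a$ is ready. Otherwise its room $Y$ satisfies $|Y|\ge2$ and $Q'_a\cup B_{b(a)}\subseteq Y\subseteq Q'_a\cup Q_{b(a)}$. Give $b(a)$ a new bundle inside $Y\cap Q_{b(a)}$ that uses as much of $Y\setminus Q'_a$ as possible. If this bundle avoids $Q'_a$, then $a$ is ready by \eqref{eq:clean}. If not, it contains all of $Y\setminus Q'_a$. It then leaves length $|Y|-1\ge1$ of $Q'_a$ free, and again $a$ is ready. These shifts take place in disjoint rooms. They respect (I2), because no resident is weak.

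In case (b), at least $\lambda\xi s/2\ge\lambda^2\xi^3\theta r/32=2\nu r$ anchors remain. Their zones are not open and own no intruders. So the resident is still present, $|Z_a|<2+\delta$, and $|P_a|<2+2\delta$. With \eqref{eq:clean} and $t=5/4+2\delta$, we obtain
\[
|Q'_a\cap Q_{b(a)}|=|Q'_a|+t-|P_a|>2t-2-3\delta>\tfrac12 . \qedhere
\]
\end{proof}

In case (a) we finish by Lemma~\ref{lem:finish}. In case (b) we go on to the last step.

\paragraph{Step 6.} Let $s\ge2\nu r$ now be the number of remaining anchors. For each of them, choose a set $O_a\subseteq Q'_a\cap Q_{b(a)}$ of length $1/2$. Every point of $O_a$ is free or belongs to the bundle of $b(a)$. Shift $b(a)$ to a bundle that consists of $O_a$ and part of its old bundle. This maintains (I1) and (I2). Choose also a set $E_a$ of length $1$ with $O_a\subseteq E_a\subseteq Q'_a$, and put
\[
Y_a=E_a\cup B_{b(a)} .
\]
Both parts contain $O_a$, so $|Y_a|\le3/2$. The only bundle that meets $E_a$ is that of $b(a)$.

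While fewer than $\lambda s$ of the placements $b(a)$ have left, perform $\Push(D,\bigcup_aY_a)$, where $D$ is the set of those that survive. This is admissible, because $\#D\ge(1-\lambda)s\ge s/2\ge\nu r$ and
\[
\Big|\bigcup_aY_a\Big|\le\frac{3s}{2}\le\frac{3\,\#D}{2(1-\lambda)}\le\Big(\frac32+\delta\Big)\#D .
\]
When $b(a)$ leaves, $E_a$ becomes free, and it stays free by Lemma~\ref{lem:push}. So the loop ends with at least $\lambda s\ge\mu r$ ready anchors, and we finish by Lemma~\ref{lem:finish}. This completes the proof of Proposition~\ref{prop:search}. \qed

\subsection{Bounding the running time}

\begin{lemma}\label{lem:time}
There is a constant $c$, depending only on $\eps$, $k$ and $m$, such that a legal call of size $r$ generates at most $(n/r)^c$ calls, including itself.
\end{lemma}
\begin{proof}
Put $g_j=1+\frac\nu2(1+\frac\mu2)^j$ for $j\ge0$. These numbers exceed $1$ and grow geometrically, so we can choose $c$ with $5\sum_{j\ge0}g_j^{-c}\le1/2$. We use downward induction on $r$. The claim is clear for a call that makes no recursive call.

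A call runs at most five loops of $\Push$ operations, in Steps 1, 3, 4, 5 and 6. Number the iterations of one loop backwards, starting from $0$. By Lemma~\ref{lem:push}, $\#D$ is multiplied by at most $1-\mu/2$ from one iteration to the next, and it is at least $\nu r$ in the last one. So iteration $j$ has $\#D\ge\nu r(1+\mu/2)^j$, and it makes a call of size at least $g_jr$. The total number of calls is therefore at most
\[
1+5\sum_{j\ge0}\Big(\frac{n}{g_jr}\Big)^c\le1+\frac12\Big(\frac nr\Big)^c .
\]
Since there is a recursive call, $(n/r)^c\ge g_0^c\ge10$, and the claim follows.
\end{proof}

Apart from its recursive calls, each call performs polynomially many matroid queries and operations on unions of intervals. New endpoints arise only when we cut out a subset of prescribed length. Scanning from left to right, a cut creates at most one endpoint, and each call makes $O(n)$ cuts. All endpoints are integer multiples of a single rational number of polynomial bit length, determined by the scaled sizes, $\delta$ and $1/4$. Hence a phase takes polynomial time.

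\subsection{Proving Theorems \ref{thm:main}, \ref{thm:santa} and \ref{thm:beta}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:beta}]
We claim that at the start of every phase, each point lies in at most $K$ territories of $S$. This holds for $S=\emptyset$. If it holds at the start of a phase, then $\Search(\emptyset,\emptyset,\emptyset)$ is legal. This call cannot return, because its list is empty. By Proposition~\ref{prop:search}, it therefore increases $\#S$. In the call that makes the final insertion, every territory of $S$ is counted in the load, either through $G$ or as the territory of an outsider. So the claim holds again, by (I1).

After at most $n$ phases, the machines of $S$ form a base. Their bundles define a fractional assignment of value $1=T/((1+\eps)(\rho\beta+m))$. The two choices of $(k,m)$ give the stated bounds, and Section 3.7 gives the running time.

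For the approximation ratio, take $\beta=1$. If $\OPT>0$, then $\OPT$ lies between $\min_jp_j/n$ and $\sum_jp_j$. Try polynomially many values of $T$, spaced by factors of $1+\eps$ and covering this range. Abandon a run if the greedy choice of Lemma~\ref{lem:anchors} fails. Feasibility of the linear program was used nowhere else, so every run takes polynomial time, and every run with $T\le\OPT$ succeeds. The best solution found has value at least $\frac{4}{11}\OPT/(1+\eps)^2$. Rescaling $\eps$ gives the ratio $11/4+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:santa}]
Call a job big if its size is at least $4T/11$. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:main}, we find a base of $\N$ whose machines each receive small jobs of size at least $(4/11-\eps)T$ fractionally. Lemma~\ref{lem:bd} makes this assignment integral at a loss of $p$. The machines outside the base are matched to big jobs.

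If there are only two sizes $p<P$, compute $T\ge\OPT/(1+\eps)$ such that $CLP(T)$ is feasible. If $P\ge4T/11$, the first part applies. Otherwise, a solution of $CLP(T)$ shows that all machines can receive $T$ fractionally. We find such an assignment by a flow computation, and Lemma~\ref{lem:bd} gives the value $T-P>7T/11$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Conclusion}

Machine Selection can be approximated within $11/4+\eps$ in polynomial time, below the factor $3$ that Haxell's condition gives. For large congestion, the factor $2$ in Haxell's condition disappears asymptotically. The main open question is whether the ratio $2+\eps$ is achievable in polynomial time. A second question is whether territories help with jobs of intermediate size, where the additive loss of Lemma~\ref{lem:bd} is too large.

\end{document}
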